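# Order-Optimal Tracking for a Class of Nonholonomic Euler–Lagrange Systems with Small Unknown Input Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a skidding nonholonomic Euler–Lagrange system can track a reference when its torque arrives with a delay that varies arbitrarily in $[0,H]$. Suppose that Lie brackets nested at most $k$ deep span the configuration space uniformly, and that $W$ bounds the skid and the reference speed. For small $H$, we construct a controller with ultimate error $O((WH)^{1/(k+1)})$. It uses the kinematics, bounds on the inertia, and $H$, but no delay values, friction model or disturbance bounds. For the least such $k$, no controller achieves a better order if the derived flag is regular, or if there is a single constraint, whose singularities are allowed. In these classes the same lower bound follows from any one of three causes: a known sawtooth delay, an unknown delay with an arbitrarily small positive rate bound, or a varying payload under a known constant delay. In contrast, a constant delay with known constant inertia and no other forces permits error $O(WH)$.

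**Index Terms:** Adaptive-robust control, Euler–Lagrange systems, input delay, performance limits, wheeled mobile robot.

## I. Introduction

### A. Background and Motivation

Tracking under input delay is well studied for fully actuated Euler–Lagrange systems. Predictor-like designs cover constant delays [2], [5], known slowly varying delays [3] and unknown slowly varying delays [4]. Roy and Kar [1] posed a more demanding problem, in which the controller knows neither the delay, nor its rate, nor a bound on the uncertainties. They proposed an adaptive switching law and a maximum allowable delay, and tested the law on a wheeled mobile robot (WMR) with a changing payload.

The analysis in [1] assumes one input per coordinate, which a WMR does not have. The difference matters for skid, one of the uncertainties named in [1]. No wheel torque acts sideways, so a robot that cannot rely on forward motion must undo skid by manoeuvring. Without delay, faster manoeuvres give arbitrarily small errors [8], [9]. It is natural to ask how much of this accuracy survives a delay, and whether information about the delay restores it.

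Existing work on nonholonomic systems addresses other questions. Oscillating feedback with a sufficiently short period is developed in [10]. Predictors for known constant delays are given in [6]. The effect of delay on a particular discontinuous law for the nonholonomic integrator is analysed in [7]. The cost of following a nonadmissible curve inside a sub-Riemannian tube is estimated in [11]–[13], without delay or disturbances. We know of no earlier matching bounds on the error achievable under an uncertain delay.

### B. Contribution

All results assume smooth kinematics with bounded derivatives and uniformly spanning brackets, and concern small $H$.

(i) A torque controller achieves error $O((WH)^{1/(k+1)})$ for every measurable delay in $[0,H]$, under switching inertia and forces of unknown size with at most quadratic growth in velocity (Theorem 1).

(ii) If a hypersurface is tangent to the admissible velocities to order $j$, every controller has worst-case error at least of order $(WH)^{1/(j+1)}$. Each of the three causes in the abstract suffices (Theorem 3). A constant delay alone does not (Theorem 2).

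(iii) The bounds match for regular derived flags and for systems with one constraint. For these systems, the maximum allowable delay at a small tolerance $\varepsilon$ has order $\varepsilon^{k+1}/W$ (Theorem 4).

Several tools are borrowed: commutator approximation, nilpotent lifting and steering [14], [15], Halanay's inequality [16], the sawtooth model of sampling [17], and barriers from differential games [19]. Comparing brackets with the order of contact of a hypersurface follows an idea of Bloom and Graham [18].

### C. Notations

The Euclidean norm is $|\cdot|$, and $\mathrm{Fl}(Z)$ is the time-one flow of a vector field $Z$. A generator has *height* $0$, and a bracket $[A,B]$ has height one more than the larger height of $A$ and $B$. The finite set of formal brackets of height at most $j$ is $\mathcal B_j$. Their values at $q$ span $D_j(q)$, and $D_0\subset D_1\subset\cdots$ is the *derived flag*.

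Constants $C$ may change from line to line. They depend on the kinematics and the inertia bounds, but not on $H$, $W$ or the force bound $c$ below. The symbol $o(\cdot)$ refers to $H\to0$ with all other data fixed.

### D. Organization

Section II designs and analyses the controller. Section III proves the lower bounds. Section IV treats mobile robots, and Section V concludes.

## II. Controller Design

### A. Problem Formulation and Objective Definition

After elimination of the constraint forces, the system is

$$\dot q=S(q)v+w(t),\qquad M(t,q)\dot v+N(t,q,v)=\tau(t-h(t)). \tag{1}$$

Here $q\in\mathbb R^n$, $v\in\mathbb R^m$, $S=[X_1\ \cdots\ X_m]$, and $w$ is the skid. The states $q,v$ are measured. Commands are locally bounded and vanish for $t<0$. The tracking error is $e=q^d-q$, and the ultimate error is

$$E=\limsup_{t\to\infty}|e(t)|,$$

with $E=\infty$ if the solution is not global.

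**Assumption 1.** The fields $X_i$ are smooth and bounded, with all derivatives bounded, and $S$ has rank $m$ everywhere. There are $k\ge1$ and $\sigma\in(0,1]$ such that, for every $q$ and every unit vector $\hat e$, one can solve

$$\sum_{B\in\mathcal B_k}\gamma_B B(q)=\sigma\hat e,\qquad |\gamma_B|\le1. \tag{2}$$

**Assumption 2.** The functions $M,N$ are measurable in $t$ and locally Lipschitz in the state, locally uniformly in $t$. The matrix $M$ is symmetric, $h$ and $w$ are measurable, and

$$\underline m I\le M\le\overline m I,\quad |N|\le c(1+|v|^2),\quad 0\le h\le H,\quad |w|,|\dot q^d|\le W,\quad |v(0)|\le V_0 .$$

The constants $\underline m,\overline m,c,W,V_0$ are positive. The Lipschitz reference $q^d$ need not satisfy the constraints.

The objectives are:

**O1:** Bound $E$ using only $S,\underline m,\overline m,H$ and the measurements.

**O2:** Determine whether a better informed controller can improve the order of that bound.

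### B. Adaptive-Amplitude Bracket Controller

The controller plans a long manoeuvre of small amplitude. It corrects execution errors by feedback on a lifted copy of the wheel motion, and it adapts the amplitude to the tracking error.

#### 1) Planning

Put $R=(k+1)2^k$. Let $\mathfrak g$ be the free nilpotent Lie algebra of step $R$ on generators $\xi_1,\dots,\xi_m$. The Baker–Campbell–Hausdorff (BCH) product makes it a group, with identity $0$ and powers $z^i=iz$.

Write $z_d$ for the component of $z$ of degree $d$, and set

$$\|z\|=\max_d|z_d|^{1/d},\qquad \Delta_\varepsilon z=\sum_d\varepsilon^dz_d .$$

The dilations $\Delta_\varepsilon$ are group automorphisms. Regarding $z$ as a Lie polynomial of degree at most $R$ and substituting $X_i$ for $\xi_i$ gives a vector field $X_z$. Let $L_i$ be the left-invariant field with $L_i(0)=\xi_i$. The *lift* of $v$ from time $t_0$ is the solution of

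$$\dot g=\sum_iv_iL_i(g),\qquad g(t_0)=0. \tag{3}$$

Let $\varepsilon=1/K$ with $K$ a positive integer. A *letter* is an element $\gamma\varepsilon\xi_i$ with $|\gamma|\le1$. Define words recursively by

$$\omega_{\xi_i}(\gamma)=\gamma\varepsilon\xi_i,\qquad 
\omega_{[A,B]}(\gamma)=\big(\omega_A(\gamma)\,\omega_B(1)\,\omega_A(\gamma)^{-1}\omega_B(1)^{-1}\big)^K .$$

Call $z$ *$j$-small* if $|z_d|\le C\varepsilon^{\lceil d/2^j\rceil}$ for all $d$, with $C$ independent of $K$ and of the coefficients.

**Lemma 1.** *Let $|\gamma_B|\le1$. The word $\omega=\prod_{B\in\mathcal B_k}\omega_B(\gamma_B)$ has $J\le C\varepsilon^{-k}$ letters. Its partial products $\hat g_0=0,\hat g_1,\dots,\hat g_J$ are $k$-small, and*

$$\hat g_J=\varepsilon\sum_B\gamma_BB+O(\varepsilon^2).$$

*Proof.* The function $d\mapsto\lceil d/2^j\rceil$ is subadditive. By the BCH formula, inverses and products of boundedly many $j$-small elements are therefore $j$-small.

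We show by induction that, for $B\in\mathcal B_j$, the word $\omega_B(\gamma)$ has at most $(4K)^j$ letters, has $j$-small partial products, and equals $\gamma\varepsilon B+O(\varepsilon^2)$. This is clear for $j=0$.

Let $A,B\in\mathcal B_j$, and let $z$ be the group commutator in the definition of $\omega_{[A,B]}(\gamma)$. Then

$$z=\gamma\varepsilon^2[A,B]+O(\varepsilon^3),\qquad |z_d|\le C\varepsilon^{\max(2,p)},\qquad p=\lceil d/2^j\rceil ,$$

because every BCH term of $z$ has at least two factors. For $0\le i\le K$, the degree $d$ part of $z^i=iz$ is thus $O(\varepsilon^{\max(1,p-1)})$. Since $\max(1,p-1)\ge\lceil p/2\rceil=\lceil d/2^{j+1}\rceil$, these powers are $(j+1)$-small.

Every partial product is such a power times a $j$-small element. Also $z^K=\gamma\varepsilon[A,B]+O(\varepsilon^2)$, and the number of letters grows by a factor of at most $4K$. This completes the induction. Multiplying over $\mathcal B_k$ proves the lemma. ∎

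The next lemma shows that the effect of skid grows with the duration of a manoeuvre, but is not amplified by its length.

**Lemma 2.** *Suppose that the lift $g$ is $k$-small on $[t_0,t_1]$ and that $\int_{t_0}^{t_1}|v|\le C\varepsilon^{1-k}$. For small $\varepsilon$ and $t\in[t_0,t_1]$,*

$$q(t)=q(t_0)+X_{g(t)}(q(t_0))+O\big(\varepsilon^2+W(t-t_0)\big). \tag{4}$$

*Proof.* Put $\Phi(z,p)=\mathrm{Fl}(X_z)(p)$. For bounded $\zeta\in\mathfrak g$, variation of constants and Taylor's formula give

$$D_z\Phi\,\zeta=\int_0^1\big(\mathrm{Fl}(sX_z)_*X_\zeta\big)(\Phi)\,ds
=\sum_{l<R}\frac{(-\mathrm{ad}_{X_z})^lX_\zeta}{(l+1)!}(\Phi)+O(|z|^R).$$

In $\mathfrak g$, the vector $\zeta=L_i(z)$ solves $\sum_{l<R}(-\mathrm{ad}_z)^l\zeta/(l+1)!=\xi_i$. For this $\zeta$, the sum above therefore equals $X_i$ plus terms of degree greater than $R$. Each such term brackets one $X_i$ with components of $z$ whose degrees total at least $R$. Hence

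$$D_z\Phi\,L_i(z)=X_i(\Phi)+O(\|z\|^R).$$

A $k$-small $z$ has $\|z\|\le C\varepsilon^{1/2^k}$, so the remainder is $O(\varepsilon^{k+1})$.

Define $p(t)$ by $q(t)=\Phi(g(t),p(t))$. Differentiating and using (1) and (3) gives

$$D_p\Phi\,\dot p=w+O(\varepsilon^{k+1}|v|).$$

Since $D_p\Phi=I+O(\varepsilon)$, we obtain $|p(t)-q(t_0)|\le C(\varepsilon^2+W(t-t_0))$. Finally, $q=p+X_g(p)+O(\varepsilon^2)$, which proves (4). ∎

#### 2) Execution

For an input $u$ on $[0,1]$, let $P_u\in\mathfrak g$ be the endpoint of its lift. Fix $\eta\in(0,1]$ so small that $|X_z|\le\sigma/8$ everywhere whenever $z$ has degree one and $|z|\le\eta$. Consider the compact set

$$\mathcal K=\{(\gamma\xi_i)\cdot y:\ |\gamma|\le1,\ 1\le i\le m,\ \|y\|\le1\}.$$

By Chow's theorem, every group element is a finite product of multiples of the generators. Each factor can be traversed with a smooth bump input. By compactness, there is a finite library $\mathcal U$ of smooth inputs, supported in $(0,1)$, with $\min_{u\in\mathcal U}\|\zeta P_u\|<\eta/2$ for all $\zeta\in\mathcal K$.

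By uniform continuity, for all sufficiently small $\delta\in(0,1]$,

$$\zeta\in\mathcal K,\quad u\in\mathcal U,\quad \|\zeta P_u\|\le\eta/2,\quad \sup|\tilde u-u|\le\delta
\quad\Longrightarrow\quad\|\zeta P_{\tilde u}\|\le\eta. \tag{5}$$

Let $C_u\ge1$ bound $|u|$ and $|u'|$ on the library.

A desired velocity $\bar v$ is imposed through the torque law

$$\tau=\frac{\kappa}{H}(\bar v-v),\qquad \kappa=\frac{\underline m^2}{2\overline m}. \tag{6}$$

Put $a=\kappa/\overline m$ and $b=\kappa/\underline m$. Then $a,b\le1/2$ and $b^2=a/2$.

**Lemma 3.** *Let $|x|\le Y$ on $[t_0-H,t_0]$. Suppose that for $t\ge t_0$,*

$$\dot x=-\frac\kappa HM^{-1}x(t-h(t))+f,\qquad |f|\le F+\frac{a}{8H}|x| .$$

*There are $C_0\ge1$ and $\lambda>0$, depending only on $\overline m/\underline m$, such that*

$$|x(t)|\le C_0\big(Y\exp(-\lambda(t-t_0)/H)+HF\big).$$

*Proof.* Since $b+a/8<2/3$, integration gives $|x|\le3(Y+HF)$ up to time $t_0+H$. For later $t$, put $x^*=\sup_{[t-2H,t]}|x|$. Then

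$$|x(t)-x(t-h(t))|\le(b+a/8)x^*+HF.$$

The eigenvalues of $\kappa M^{-1}$ lie in $[a,b]$, and $b^2+(1+b)a/8\le11a/16$. Hence, almost everywhere,

$$\frac{d}{dt}|x|\le-\frac aH|x|+\frac{11a}{16H}x^*+\frac32F .$$

Halanay's inequality [16], applied after subtracting the constant solution $24HF/(5a)$, gives the claim. ∎

#### 3) Control law

Let $H<1$ and $T=\theta H$, where $\theta=2C_0C_u/\delta$. The controller applies (6) and repeats the following cycle.

1. **Rest.** Set $\bar v=0$ for a time $H^{3/4}$.

2. **Adapt.** At the end $t_0$ of the rest, read $e_0=e(t_0)$ and set
$$\hat\varepsilon=\min\{\max\{|e_0|,H\},\,H^{1/(k+2)}\},\qquad \varepsilon=1/\lceil1/\hat\varepsilon\rceil. \tag{7}$$
Solve (2) at $q(t_0)$ for $\hat e=e_0/|e_0|$, using any unit vector if $e_0=0$. Form the word of Lemma 1, and start the lift (3) of the measured velocity.

3. **Execute.** Let $t_l=t_0+lT$. At time $t_{l-1}$, compute $\zeta=\Delta_{1/\varepsilon}(\hat g_l^{-1}g(t_{l-1}))$ and choose $u\in\mathcal U$ minimizing $\|\zeta P_u\|$. On the slot $[t_{l-1},t_l]$, set
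$$\bar v(t)=\frac\varepsilon T\,u\Big(\frac{t-t_{l-1}}T\Big).$$

4. **Stop.** End the cycle after slot $J$, or earlier at the first $t_l$ with $|e(t_l)-e_0|>2C_2\varepsilon$.

The constants $\delta$ and $C_2$ are fixed in the proof below, from known data only. Note that $\hat\varepsilon/2\le\varepsilon\le\hat\varepsilon$.

#### 4) Stability analysis

**Theorem 1.** *Under Assumptions 1 and 2, there is $H_0>0$, depending on the kinematics and on $\underline m,\overline m,c,W,V_0$, with the following property. For $H\le H_0$ and every $q(0)$, the closed-loop solution is global, $v$ is bounded, and after a finite time*

$$|e(t)|\le C\,(WH)^{1/(k+1)} .$$

*The constant $C$ depends only on the kinematics and on $\overline m/\underline m$. For each $H$, the time is uniform over all admissible plants and signals with bounded $|e(0)|$.*

*Proof.* **Velocity loop.** Put $x=v-\bar v$ for $t\ge0$ and $x=0$ for $t<0$. As long as $|x|\le a\underline m/(16cH)$, Lemma 3 applies with

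$$F=\sup\Big(|\dot{\bar v}|+\frac c{\underline m}(1+2|\bar v|^2)\Big).$$

All the bounds obtained below are $o(1/H)$. By continuation, this restriction on $x$ is therefore never violated for small $H$.

We argue by induction over cycles. Suppose that a rest begins with history bound $Y=o(1/H)$, as the first one does. After time $s$ in that rest,

$$|v|\le C_0\big(Y\exp(-\lambda s/H)+cH/\underline m\big). \tag{8}$$

During its last $H$ time units, this tends to zero with $H$. It is therefore $o(\varepsilon/T)$, because $\varepsilon/T\ge1/(2\theta)$.

During execution, $|\bar v|\le C_u\varepsilon/T$ and $|\dot{\bar v}|\le C_u\varepsilon/T^2$. Since $H/2\le\varepsilon\le H^{1/(k+2)}$, we have $HF\le(\varepsilon/T)(C_u/\theta+o(1))$. Lemma 3 and the choice of $\theta$ give

$$|v-\bar v|\le\delta\varepsilon/T \tag{9}$$

throughout execution. The next rest thus starts with $Y\le\delta\varepsilon/T=o(1/H)$, which closes the induction.

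Integrating (8), the error changes during that next rest by at most $C_1\delta\varepsilon+o(\varepsilon)+2WH^{3/4}$, where $C_1$ is independent of $\delta$. Fix $\delta$ so that (5) holds and $C_1\delta\le\sigma/8$.

**Lifted loop.** Put $y_l=\Delta_{1/\varepsilon}(\hat g_l^{-1}g(t_l))$, so $y_0=0$. If $\|y_{l-1}\|\le\eta$, then the element $\zeta$ of step 3 belongs to $\mathcal K$. By left invariance,

$$y_l=\zeta P_{\tilde u},\qquad \tilde u(s)=(T/\varepsilon)\,v(t_{l-1}+sT).$$

By (9) and (5), $\|y_l\|\le\eta$. This bound therefore holds for every executed slot.

Within slot $l$, $g$ is $\hat g_l$ times the $\varepsilon$-dilation of a bounded element, so it is $k$-small. Each slot contributes at most $(C_u+1)\varepsilon$ to $\int|v|$. Lemmas 1 and 2 now give a constant $C_2$ such that, during execution,

$$|e(t)-e_0|\le C_2\big(\varepsilon+W(t-t_0)\big). \tag{10}$$

If the word is completed, then $g(t_J)=\hat g_J\cdot\Delta_\varepsilon y_J$. By (2), (4) and the choice of $\eta$,

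$$|e(t_J)-e_0+\sigma\varepsilon\hat e|\le\frac{\sigma\varepsilon}8+C(\varepsilon^2+WJT). \tag{11}$$

One slot changes $e$ by at most $C(\varepsilon+WH)$. Whether or not the word is completed, the stopping rule therefore ensures

$$|e(t)-e_0|\le C(\varepsilon+WH^{3/4}) \tag{12}$$

until the next adaptation time.

**Outer loop.** Put $\rho=(WH)^{1/(k+1)}$. Then $H$ and $WH^{3/4}$ are $o(\rho)$, while $\rho=o(H^{1/(k+2)})$. Moreover,

$$WJT\le C\varepsilon(\rho/\varepsilon)^{k+1}.$$

Let $e_0^+$ be the error at the next adaptation time, and let $\Gamma$ be a large constant.

**Case (i):** $|e_0|\ge2\Gamma\rho$. By (7), $\Gamma\rho\le\varepsilon\le|e_0|$. For large $\Gamma$, (10) shows that execution is not stopped early. For large $\Gamma$ and small $H$, (11) and the estimate for the following rest give

$$|e_0^+|\le|e_0|-\sigma\varepsilon/2\le|e_0|-\sigma\Gamma\rho/2 .$$

**Case (ii):** $|e_0|<2\Gamma\rho$. Then $\varepsilon\le2\Gamma\rho$, and (12) gives $|e_0^+|\le C_3\rho$ for a constant $C_3\ge2\Gamma$.

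The sampled errors thus enter the ball of radius $C_3\rho$ after finitely many cycles and remain there. From then on $\varepsilon\le C_3\rho$, and (12) bounds the error between samples. For fixed $H$, the duration of a cycle is bounded above and away from zero. This proves global existence and the uniform entry time. ∎

A fractional power of $H$ is much larger than $H$. The following result shows that a constant delay alone does not force this loss.

**Theorem 2.** *Let Assumptions 1 and 2 hold. Suppose that $N=0$, that $M$ is a known constant matrix, and that $h$ is an unknown constant in $[0,H]$. There is a causal controller with $E\le CWH$ whenever $WH$ is sufficiently small.*

*Proof.* On $[0,H]$, command a pulse with integral $-Mv(0)$, so that $v(2H)=0$. At each time $2iH$, $i\ge1$, read the error $e_i$. If $e_i=0$, command zero. Otherwise form the word for the direction of $e_i$, with $\varepsilon=1/\lceil1/\min(|e_i|,\varepsilon_0)\rceil$ for a small fixed $\varepsilon_0$.

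Choose a smooth $\bar v$, supported in $[2iH,(2i+1)H]$, that traverses each letter by a bump, and command $\tau=M\dot{\bar v}$. Then $v(t)=\bar v(t-h)$, so the word is executed exactly before the next reading. Lemmas 1 and 2 give

$$|e_{i+1}|\le|e_i|-\tfrac\sigma4\min(|e_i|,\varepsilon_0)+CWH .$$

They also give $|e(t)|\le C(|e_i|+WH)$ between readings. Iteration proves the claim. ∎

## III. Limits of Performance

The controller of Theorem 2 moves very fast and does so in open loop. We show that each of three imperfections rules this out.

Let $f$ be smooth near $p$, with $f(p)=0$ and $\nabla f(p)\ne0$. The hypersurface $\Sigma=\{f=0\}$ is *tangent to order $j\ge1$* at $p$ if

$$|X_if(x)|\le C|x-p|^j\qquad\text{for all }i\text{ and all }x\in\Sigma\text{ near }p. \tag{13}$$

A controller is *causal* if two realizations of the uncertain signal that agree on $[0,t)$ produce the same commands and states there. It may know the reference and the skid in advance, as well as the past of the uncertain signal.

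**Theorem 3.** *Let Assumption 1 hold, let $\Sigma$ be tangent to order $j$ at $p$, and fix $\mu\in(0,1)$. For every $W>0$, there are a periodic reference and a constant skid, with speeds at most $W$ and independent of $H$, such that*

$$E\ge c_1(WH)^{1/(j+1)}$$

*for all sufficiently small $H$ in each of the following settings.*

**(a)** *The plant is any plant satisfying Assumption 2, and $h(t)=t-H\lfloor t/H\rfloor$. The bound holds for every command signal.*

**(b)** *$M=I$ and $N=0$. For every causal controller, the bound holds for some Lipschitz delay with $0\le h\le H$ and $|\dot h|\le\mu$.*

**(c)** *$h\equiv H/2$ and $N=0$. For every causal controller, the bound holds for some inertia $M=m_0(t)I$ with $|m_0(t)-1|\le\mu$.*

*The constant $c_1>0$ is independent of $W$, $H$ and $c$. In (b) and (c) it depends on $\mu$.*

*Proof.* Choose a unit vector $\mathbf n$ transverse to $\Sigma$ at $p$, and normalize $f$ so that $\nabla f(p)\cdot\mathbf n=1$. Choose $\beta>0$ such that (13) and $\nabla f\cdot\mathbf n\ge1/2$ hold within distance $2\beta$ of $p$. Take

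$$q^d(t)=p+\beta\sin(Wt/\beta)\,\mathbf n,\qquad w=-W\mathbf n,\qquad \varepsilon=c_1(WH)^{1/(j+1)}.$$

For small $H$, we have $WH+cH^2\le\varepsilon$, and $\varepsilon$ is as small as we wish.

**The barrier.** Suppose that $|e|\le\varepsilon$ for all large times. Then $f(q)$ passes from negative to positive values in every late period of the reference. So there are arbitrarily late times with $f(q)=0$ and $\frac d{dt}f(q)\ge0$.

At such a time, $|q^d-p|\le2|f(q^d)|\le C\varepsilon$, and hence $|q-p|\le C\varepsilon$. By (13),

$$0\le\frac d{dt}f(q)\le C\varepsilon^j|v|-W/2 .$$

It therefore suffices to prove, along one such trajectory, the eventual speed limit

$$|v|\le C\varepsilon/H, \tag{14}$$

with $C$ independent of $c_1$. Together these inequalities give $W\le Cc_1^{j+1}W$, which is false for small $c_1$.

We use one estimate in all cases. On an interval $I$ of length at most $H$ on which $|e|\le\varepsilon$, the configuration varies by at most $3\varepsilon$. Multiply the first equation of (1) by a left inverse of $S$ at the initial point of $I$, and integrate. This gives

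$$\Big|\int_Iv\Big|\le C\varepsilon\Big(1+\int_I|v|\Big). \tag{15}$$

**Case (a).** Suppose that $E<\varepsilon$. On each late interval $[iH,(i+1)H)$, the applied torque is a constant $\tau_0$. Fix $\Lambda\in(0,1]$, to be chosen below. Let $I$ be the longest initial subinterval with $\int_I|v|\le\Lambda$, and let $\ell$ be its length. Put

$$V=\sup_I|v|,\qquad N_*=\int_I|N|\le c\ell+c\Lambda V .$$

If $\tau_0\ne0$, then for $t$ in the first half of $I$,

$$\frac{\tau_0}{|\tau_0|}\cdot\big(v(t+\ell/2)-v(t)\big)\ge\frac{\ell|\tau_0|}{2\overline m}-\frac{N_*}{\underline m}.$$

Integrating, and applying (15) to both halves, gives $\ell^2|\tau_0|\le C(\varepsilon+\ell N_*)$. The oscillation of $v$ on $I$ is at most $(\ell|\tau_0|+N_*)/\underline m$, and (15) bounds its mean. Hence

$$\ell V\le C(\varepsilon+\ell N_*)\le C(\varepsilon+cH^2+c\Lambda\,\ell V).$$

Choose $\Lambda$ with $Cc\Lambda\le1/2$. Then $\int_I|v|\le\ell V\le4C\varepsilon$, which is less than $\Lambda$ for small $H$. Maximality forces $\ell=H$, and (14) follows.

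**Cases (b) and (c).** Put $\ell=H/2$, and call $h=\ell$, $M=I$ the nominal values. Suppose that $E<\varepsilon$ for every permitted signal.

There are then a time $t_1$ and a signal, nominal after $t_1$, with the following property: every eventually nominal signal that agrees with it up to $t_1$ keeps $|e|\le\varepsilon$ on $[t_1,\infty)$. Otherwise, we could successively append finite pieces that each produce an error above $\varepsilon$ and return to the nominal values. By causality, their concatenation would have $E\ge\varepsilon$.

Follow this signal up to any time $t_0\ge t_1$, and put $v_0=v(t_0)$. The commands $u(s)=\tau(t_0-\ell+s)$, $0\le s<\ell$, have already been issued. Let $\psi$ be any measurable function with

$$|\psi|\le\mu/4,\qquad\int_0^\ell(\ell-s)\psi(s)\,ds=0 .$$

We claim that a permitted perturbation on $I=[t_0,t_0+\ell]$ gives

$$\int_Iv=\ell v_0+\int_0^\ell(\ell-s)(1+\psi)u\,ds,\qquad
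\int_I|v|\le\ell|v_0|+2\int_0^\ell(\ell-s)|u|\,ds. \tag{16}$$

In (c), take $1/m_0(t_0+s)=1+\psi(s)$. In (b), define $\varphi:[0,\ell]\to[0,\ell]$ by

$$(\ell-\varphi(s))^2=2\int_s^\ell(\ell-s')(1+\psi(s'))\,ds' .$$

Then $\varphi$ fixes both endpoints, and $(\ell-\varphi)\varphi'=(\ell-s)(1+\psi)$. The ratio $(\ell-\varphi)/(\ell-s)$ lies between $\sqrt{1-\mu/4}$ and $\sqrt{1+\mu/4}$, so $|1/\varphi'-1|\le\mu/2$. The delay

$$h(t_0+t)=\ell+t-\varphi^{-1}(t)$$

is therefore permitted and is nominal at both ends of $I$. It gives $\dot v(t_0+t)=u(\varphi^{-1}(t))$. Integrating twice and substituting $t=\varphi(s)$ proves (16).

Let a bar denote the mean on $[0,\ell]$ with weight $\ell-s$, and put

$$\Theta=\int_0^\ell(\ell-s)|u-\bar u|\,ds,\qquad Q=\ell|v_0|+\ell^2|\bar u|+\Theta .$$

Every run in (16) keeps $|e|\le\varepsilon$ and has $\int_I|v|\le2Q$. By (15), its integrals of $v$ over subintervals of $I$ are bounded by $A=C\varepsilon(1+Q)$.

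For each coordinate $i$, take $\chi=\operatorname{sign}(u_i-\bar u_i)$ and $\psi=\frac\mu8(\chi-\bar\chi)$. Subtracting the nominal run from this run in (16) gives

$$\frac\mu8\int_0^\ell(\ell-s)|u_i-\bar u_i|\,ds\le2A .$$

Thus $\Theta\le CA/\mu$. In the nominal run, for $0\le t\le\ell$,

$$\Big|\int_{t_0}^{t_0+t}v-tv_0-\tfrac12t^2\bar u\Big|\le\Theta .$$

Taking $t=\ell/2$ and $t=\ell$ gives $\ell|v_0|+\ell^2|\bar u|\le C(A+\Theta)$. Therefore $Q\le C\varepsilon(1+Q)/\mu$, and $Q\le2C\varepsilon/\mu$ for small $H$. Since $t_0\ge t_1$ was arbitrary, (14) holds along the nominal continuation, with a constant depending on $\mu$. ∎

Let $\mathcal E(H)$ be the infimum, over causal controllers, of the supremum of $E$ over all plants, signals and initial states in Assumption 2. The kinematics are fixed.

**Theorem 4.** *Let Assumption 1 hold. Suppose that at some point $p$ one of the following conditions is satisfied.*

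**(A)** *$D_0,\dots,D_{k-1}$ have constant rank near $p$, and $D_{k-1}(p)\ne\mathbb R^n$.*

**(B)** *$m=n-1$, and the degree of nonholonomy at $p$ is $k+1$. That is, brackets of $k+1$ generators are needed to span $\mathbb R^n$ at $p$.*

*Then Theorem 3 holds with $j=k$. For all sufficiently small $H$,*

$$c_1(WH)^{1/(k+1)}\le\mathcal E(H)\le C(WH)^{1/(k+1)} .$$

*Consequently, for small $\varepsilon$, the supremum of the delay bounds with $\mathcal E(H)\le\varepsilon$ lies between two constant multiples of $\varepsilon^{k+1}/W$.*

*Proof.* By Theorems 1 and 3 and the monotonicity of $\mathcal E$, it suffices to find a hypersurface tangent to order $k$.

**Case (A).** Choose a local frame of brackets $Z_1,\dots,Z_n$ with heights $0=\ell_1\le\dots\le\ell_n=k$, such that those of height at most $j$ span $D_j$ for each $j$. Take $Z_i=X_i$ for $i\le m$. Introduce coordinates by

$$\Psi(y)=\mathrm{Fl}(y_1Z_1)\circ\dots\circ\mathrm{Fl}(y_nZ_n)(p).$$

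The coordinate field $\partial/\partial y_b$ is the push-forward of $Z_b$ by the first $b-1$ flows in this formula. Up to $O(|y|^k)$, it is a linear combination of the terms

$$y^\alpha\,\mathrm{ad}_{Z_1}^{\alpha_1}\cdots\mathrm{ad}_{Z_{b-1}}^{\alpha_{b-1}}Z_b,\qquad|\alpha|<k .$$

The heights are ordered, so this bracket has height at most $\ell_b+|\alpha|$. Writing $\partial/\partial y_b=\sum_aG_{ab}Z_a$, we obtain

$$G(0)=I,\qquad G_{ab}=O\big(|y|^{\max(\ell_a-\ell_b,0)}\big).$$

Matrices with these orders of vanishing are closed under multiplication. By the Cayley–Hamilton theorem, $G^{-1}$ has the same orders. Thus $X_iy_n=(G^{-1})_{ni}=O(|y|^k)$, and $f=y_n$ satisfies (13).

**Case (B).** We use privileged coordinates [20]. At every point $p$ of a bracket-generating system, regular or not, there are centred coordinates $z_a$ with weights $w_a$ such that

$$d(p,x)\le C\sum_a|z_a(x)|^{1/w_a},\qquad X_iz_a(x)=O\big(d(p,x)^{w_a-1}\big).$$

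Here $d$ is the sub-Riemannian distance, and the weights are the bracket lengths at which new directions appear at $p$. Under (B) they are $1,\dots,1,k+1$. On $\{z_n=0\}$ we have $d(p,x)\le C|x-p|$, so $f=z_n$ satisfies (13) with $j=k$. ∎

**Remark 1.** If there are several constraints and the derived flag changes rank, Theorems 1 and 3 still apply. We do not prove that their exponents agree in that case.

***Comparison with the existing results:***

- The results in [1]–[5] are sufficient conditions for particular controllers on fully actuated systems. Theorem 4 gives the best order over all causal controllers for two classes of nonholonomic systems.
- Predictor-like designs commonly bound the rate of the delay [3], [4]. Under (A) or (B), Theorem 3(b) shows that no fixed positive rate bound improves the exponent for an unknown delay. Theorem 3(c) shows that knowing a constant delay does not improve it either, if the payload can vary.
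- In [1], the lumped uncertainty contains the state and the input and is assumed to be bounded. Theorem 1 makes no such assumption on closed-loop signals.

## IV. Application: Nonholonomic WMR

In the following models the fields depend periodically on angles and not at all on the remaining coordinates. Pointwise spanning therefore gives Assumption 1. Bounded loads, viscous friction and Coriolis forces are covered by Assumption 2.

**Differential drive.** For the pose $q=(x,y,\phi)$ of the axle midpoint,

$$X_1=(\cos\phi,\sin\phi,0),\qquad X_2=(0,0,1).$$

Condition (A) holds with $k=1$. The barrier $\{y=0\}$ at the origin shows that purely lateral skid suffices for the lower bound. Thus $\mathcal E(H)$ has order $\sqrt{WH}$, and halving the error requires a fourfold reduction of the delay, at the level of orders.

The reference in [1] also prescribes the wheel angles. Adding the mean rolled distance as a fourth coordinate replaces $X_1$ by $(\cos\phi,\sin\phi,0,1)$. The derived ranks become $2,3,4$, and the order worsens to $(WH)^{1/3}$.

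**Trailers.** For a robot towing $s$ on-axle trailers, the derived flag has ranks $2,3,\dots,s+3$ at every configuration [22]. Hence

$$\mathcal E(H)\ \text{has order}\ (WH)^{1/(s+2)} .$$

The upper bound includes the singular configurations with right angles at the hitches, where the degree of nonholonomy can reach the Fibonacci number $F_{s+3}$ [21].

**A singular constraint.** A planar free-floating robot with two revolute joints and zero nominal angular momentum has the constraint

$$\dot\phi=A_1(\alpha)\dot\alpha_1+A_2(\alpha)\dot\alpha_2,$$

where $A_1,A_2$ are periodic. The curvature $\partial_1A_2-\partial_2A_1$ has zero mean on the torus of joint angles, so it vanishes somewhere. If zero is a regular value of the curvature, Assumption 1 and condition (B) hold with $k=2$. The optimal order is then $(WH)^{1/3}$, although a single bracket suffices at almost every configuration.

## V. Conclusion

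For skidding nonholonomic systems with a regular derived flag or a single constraint, the optimal tracking error under a small unknown input delay has order $(WH)^{1/(k+1)}$. A controller that knows neither the delay values nor the disturbance bounds attains this order. Bounding the rate of an unknown delay does not improve it, and neither does fixing the delay when the payload varies.

The results assume exact state measurements and impose no torque limit. The constants have not been optimized, and no experiments are reported. Large delays and general singular flags remain open.
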